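# Testing the dimensionality of data in $l_p$

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a set of vectors in a high-dimensional Euclidean space embeds isometrically into $d$ dimensions can be tested with a constant number of queries. In $l_1$ it cannot. We ask what happens in the other spaces $l_p$, and show that for every $d\ge2$ the Euclidean space is the only one in which the property is testable.

We also determine the query complexity. Let $1<p<\infty$, $p\neq2$, and fix $d\ge 2$ and a small distance parameter. Testing $n$ vectors requires $\Omega(\sqrt n)$ queries. This is tight unless $p$ is an odd integer, and then it is tight up to a factor of $\sqrt{\log n}$. For even $p$ and vectors given in $l_p^m$, the complexity is $\Theta(\sqrt{\min\{m,n\}})$. The lower bound rests on a geometric fact: the plane $l_p^2$ contains arbitrarily large finite sets whose distances remain realizable in $l_p$ after any sufficiently small perturbation.

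## 1 Introduction

Data that is presented with many coordinates can often be described with a few. When the data is used through its pairwise distances, this means that a set of $n$ vectors in $l_p^m$ embeds isometrically into $l_p^d$, for a dimension $d$ much smaller than $m$. The embedding need not be linear. We regard $p$ and $d$ as fixed, and $n$ and $m$ as large.

**Property testing.** Krauthgamer and Sasson [KS03] asked whether such a structure can be detected by inspecting only a few of the vectors. The algorithm should accept a set that embeds into $l_p^d$, and reject a set from which an $\epsilon$-fraction of the vectors must be removed before it embeds. The property is *testable* if the number of queries can be bounded independently of $n$ and $m$. They proved that it is testable for $p=2$, with $O(d/\epsilon)$ queries, and that it is not testable for $p=1$, even when $d=1$.

Which of these two behaviors is typical? The counterexample in $l_1$ exploits the fact that two points are joined by many geodesics. For $1<p<\infty$ geodesics are unique, so a set embeds into the line exactly when it is collinear, and this is testable. One might therefore expect all these spaces to behave like $l_2$. We show that, already for $d=2$, none of the others does.

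### 1.1 Our results

The constants in asymptotic notation may depend on $p$ and $d$. Lower bounds hold for adaptive algorithms with two-sided error, and for all sufficiently small $\epsilon$. Our algorithms are nonadaptive and have one-sided error.

**Dimensionality is testable only in Euclidean space.** In Section 2 we prove the following for $1<p<\infty$, $p\ne2$.

- For every $k$ there are $k+1$ points in $l_p^2$ such that every small perturbation of their distances is realized in $l_p^k$.
- For $d\ge2$, testing whether $n$ vectors in $l_p^m$ embed into $l_p^d$ requires $\Omega(\min\{\sqrt m/\epsilon,\sqrt{n/\epsilon}\})$ queries. This holds even if the algorithm has to accept only sets that embed into $l_p^2$, and to reject only sets that are far from embedding, with a fixed distortion, into any $d$-dimensional normed space.

A complete classification follows. For $1\le p\le\infty$ and $d\ge1$, the property is testable if and only if $p=2$, or $d=1$ and $1<p<\infty$.

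**A sublinear algorithm.** In Section 3 we show that the exponent $1/2$ is correct for every $1<p<\infty$, $p\neq 2$, and does not grow with $d$.

- Embeddability into $l_p^d$ can be tested with $O(\sqrt{(n\log n)/\epsilon})$ queries.

**Tight bounds.** In Section 4 we remove the logarithm when $p$ is not an odd integer, and we examine the role of $m$.

- For such $p$, $O(\sqrt{n/\epsilon}+\epsilon^{-1}\log(1/\epsilon))$ queries suffice.
- For even $p$, $O(\min\{\sqrt m/\epsilon,\sqrt{n/\epsilon}\}+\epsilon^{-1}\log(1/\epsilon))$ queries suffice. For $p\ge4$ this matches the lower bound in $m$, $n$ and $\epsilon$ simultaneously, provided that $\min\{m,\epsilon n\}\ge\log^2(1/\epsilon)$.
- For fixed $m$, the complexity is $O(\epsilon^{-1}\log(1/\epsilon))$ if $p$ is not an odd integer. If $p\le2d-1$ is an odd integer, it is $\Omega(\sqrt{n/\epsilon})$ already for $m=d+1$.

We do not know whether the factor $\sqrt{\log n}$ is needed for odd $p$, and we do not determine the dependence on $m$ when $p$ is not even. We count queries only and make no claim about running time.

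### 1.2 Related work

The closest work is [KS03], whose lower bound for $l_1$ is $\Omega(n^{1/4})$, and that of Onak [Ona08] in the same model. Onak gave stronger lower bounds for $l_1$ and $l_\infty$, and an optimal tester for embeddability into the line. He also derived testers from finite point criteria: a property that is determined by subsets of $c$ points can be tested with about $n^{1-1/c}$ queries. We are not aware of an earlier nontrivial upper or lower bound for $l_p^d$ with $d\ge2$ and $p\notin\{1,2,\infty\}$.

Our algorithms use no finite point criterion, and their bounds in terms of $n$ hold when the input is an arbitrary metric space. For such inputs and the target $l_2^d$, they improve the exponent $1-1/(d+3)$ that comes from Menger's criterion [Men28] to $1/2$.

A different model measures farness by the number of entries of a matrix that must be changed. See [PR03, TT26] for distance matrices and [BLWZ19] for matrix rank. In that model a few wrong distances per point are negligible, whereas here they are the main difficulty.

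The cone of $p$th powers of $l_p$-metrics is studied in [Bal90, SW15]. Kilbane [Kil17] proved that almost every set of $k$ points in $l_p^k$ lies in its interior. We find interior points that come from dimension two, and like him we combine a submersion with Brouwer's theorem.

Two other ideas are borrowed. Hiding an obstruction in many small clusters is the method of [KS03]. The use of the minimax theorem together with the dual VC dimension in Lemma 3.3 comes from the compression schemes of Moran and Yehudayoff [MY16].

### 1.3 Preliminaries

An input is a list of $n\ge 2$ vectors, possibly with repetitions, and a query returns one vector. When the input is an arbitrary metric space, querying some points reveals the distances among them. Embeddings are isometric unless a distortion is specified. We assume that $1/n\le\epsilon\le1/2$.

**Definition 1 (Farness).** *Let $P$ be a property that is inherited by subsets. An input is $\epsilon$-far from $P$ if every sublist that has $P$ has at most $(1-\epsilon)n$ entries.*

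Modifying vectors instead of removing them gives the same notion for our properties, since a vector can be replaced by a copy of another.

**Definition 2 (Tester).** *A tester for $P$ accepts inputs that have $P$, and rejects inputs that are $\epsilon$-far from $P$, each with probability at least $2/3$. Its error is one-sided if it never rejects an input that has $P$.*

A *$\rho$-sample* contains each element independently with probability $\rho$. Our testers accept without querying if their sample is more than ten times its expected size. This happens with probability at most $1/10$. It therefore suffices to bound the expected sample size and to reject far inputs with probability $9/10$.

The upper bounds use three standard facts. A set is *definable* if it is first-order definable, with real parameters, in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. This covers every set described by a formula in arithmetic operations, inequalities and the function $|t|^p$. A *definable family* is the family of fibers of a definable set.

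**Fact A** ([DM94]; see also [Dri98]). Given finitely many definable subsets of $\mathbb R^a\times\mathbb R^b$, this space has a partition into finitely many definable cells such that each given set is a union of cells. The nonempty fibers of each cell over $\mathbb R^a$ are connected analytic submanifolds of $\mathbb R^b$, all of the same dimension. A definable subset with empty interior in such a fiber has smaller dimension.

**Fact B** ([Las92]). A definable family has finite VC dimension. In particular, for some constant $C$ it has at most $t^C$ distinct traces on any $t\ge2$ points.

**Fact C** ([VC71, HW87, BEHW89]). Let $\mathcal F$ be a family of subsets of a finite probability space.

1. There is a multiset of points, of size bounded in terms of the VC dimension of $\mathcal F$, in which the frequency of every $F\in\mathcal F$ is within $1/7$ of $\Pr[F]$.
2. Suppose that $t\ge16$, that all members of $\mathcal F$ have probability at least $1/2$, and that $\mathcal F$ has at most $\Pi$ traces on any $2t$ points. Then the probability that some member of $\mathcal F$ contains none of $t$ independent samples is at most $2\Pi\cdot2^{-t/4}$.

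### 1.4 A technical lemma

A matching is *induced* if the graph has no other edge among its vertices. The next lemma is the source of the square roots in Section 4.

**Lemma 1.1.** *Suppose that a graph has a matching with $h\ge1$ edges, and has no induced matching with more than $\nu$ edges. If $\lambda\ge1$ and $\rho=\min\{1,\lambda\sqrt\nu/h\}$, then a $\rho$-sample of the vertices contains an edge with probability at least $1-24/\lambda$.*

*Proof.* We may assume that $\rho<1$. Let $\gamma=\lceil h/(4\nu)\rceil$, and let $F$ be a maximal set of edges in which every vertex has degree at most $\gamma$. Call a vertex *saturated* if its degree in $F$ is $\gamma$.

We claim that at least $h/2$ vertices are saturated. Otherwise, more than $h/2$ edges of the matching join unsaturated vertices. By maximality, every edge between unsaturated vertices is in $F$, so these vertices induce a graph of maximum degree at most $\gamma-1<h/(4\nu)$. Select these matching edges greedily, each time discarding those that contain a neighbor of an endpoint of the selected edge. Each step uses up at most $2(\gamma-1)$ edges. We obtain an induced matching with more than $\nu$ edges, a contradiction.

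Thus $|F|\ge h\gamma/4\ge h^2/(16\nu)$. The number $X$ of edges of $F$ in the sample has mean $|F|\rho^2$ and variance at most $|F|\rho^2+2\gamma|F|\rho^3$. By Chebyshev's inequality,
$$\Pr[X=0]\le\frac1{|F|\rho^2}+\frac{2\gamma}{|F|\rho}\le\frac{16\nu}{h^2\rho^2}+\frac8{h\rho}\le\frac{24}\lambda.\qquad\square$$

## 2 Non-Euclidean dimensionality is not testable

We first construct planar sets whose distances can be perturbed freely in a higher dimension. We then use this freedom to hide a high-dimensional cluster at each of their points.

### 2.1 Flexible planar sets

The following theorem fails for $p=2$ as soon as $k=3$, because the Gram matrix of three vectors in the plane is singular.

**Theorem 2.1.** *Let $1<p<\infty$, $p\ne2$, and $k\ge1$. There are distinct points $x_0,\dots,x_k\in l_p^2$ with the following property. For all real numbers $D_{ij}$, $0\le i<j\le k$, with $\big|D_{ij}-\|x_i-x_j\|_p^p\big|\le1$, there are $X_0,\dots,X_k\in l_p^k$ such that $\|X_i-X_j\|_p^p=D_{ij}$.*

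*Proof.* For $r>1$, let $J_r$ apply the function $|t|^{r-1}\operatorname{sgn}t$ to every coordinate. Then $rJ_rx$ is the gradient of $\|x\|_r^r$, and $\langle x,J_rx\rangle=\|x\|_r^r$. With $q=p/(p-1)$, the maps $J_p$ and $J_q$ are continuous and inverse to each other.

We will place the points at widely separated scales. To first order, the distance between a short vector $a$ and a long vector $b$ is governed by $\|b\|_p$ and $\langle a,J_pb\rangle$. The next lemma solves the first-order problem. Note that it imposes no condition for $i>j$.

**Lemma 2.2.** *There are nonzero $u_1,\dots,u_k\in\mathbb R^2$ and linearly independent $a_1,\dots,a_k\in\mathbb R^k$ such that*
$$\langle a_i,J_pa_j\rangle=\langle u_i,J_pu_j\rangle\qquad\text{for all }i\le j.\tag{1}$$

*Proof.* Let $r=\min\{p,q\}$, so $1<r<2$. We construct vectors $w_j=(1,t_j)$ and linear forms $f_j$ on $\mathbb R^2$ such that the functions
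$$F_j(w)=\|w\|_r^r-\sum_{i\le j}|f_i(w)|^r$$
satisfy
$$f_j(w_j)>0,\qquad\nabla F_j(w_j)=0.\tag{2}$$
We maintain a nonempty open interval $I_j\subset(0,\infty)$ on which $f_1(1,t),\dots,f_j(1,t)$ and $F_j(1,t)$ are positive, and on which $G_j(t)=F_j(1,t)^{1/r}$ has positive second derivative. Note that $G_j$ is analytic there. We can take $I_0=(0,\infty)$, since $G_0''(t)=(r-1)t^{r-2}(1+t^r)^{1/r-2}$.

Given $I_{j-1}$, pick any $t_j\in I_{j-1}$, and let $t\mapsto f_j(1,t)$ be the tangent line to $G_{j-1}$ at $t_j$. Then $f_j(w_j)=G_{j-1}(t_j)>0$. Since $G''_{j-1}(t_j)>0$, near $t_j$ we have
$$F_j(1,t)=G_{j-1}(t)^r-f_j(1,t)^r=(t-t_j)^2h(t),$$
where $h$ is analytic and positive. So $F_j$ and its derivative in $t$ vanish at $w_j$. As $F_j$ is homogeneous, this gives (2). For $t$ slightly larger than $t_j$ we have $G_j(t)=(t-t_j)^{2/r}h(t)^{1/r}$, and therefore
$$G_j''(t)=\frac2r\Big(\frac2r-1\Big)h(t_j)^{1/r}(t-t_j)^{2/r-2}(1+o(1))\qquad\text{as }t\downarrow t_j.$$
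This is positive because $r<2$. Hence a short interval with left endpoint $t_j$ can serve as $I_j$.

Now let $z_j=(f_1(w_j),\dots,f_j(w_j),0,\dots,0)\in\mathbb R^k$. The equation $\nabla F_i(w_i)=0$ says that
$$\langle J_rw_i,w\rangle=\sum_{l\le i}J_r(f_l(w_i))\,f_l(w)\qquad\text{for every }w\in\mathbb R^2.$$
Taking $w=w_j$ gives $\langle J_rw_i,w_j\rangle=\langle J_rz_i,z_j\rangle$ for $i\le j$. Both $(z_j)$ and $(J_rz_j)$ are linearly independent, since they form triangular matrices with nonzero diagonal.

If $p>2$, then $r=q$, and we take $u_i=J_qw_i$ and $a_i=J_qz_i$. If $p<2$, then $r=p$, and we reverse the order, taking $u_i=w_{k+1-i}$ and $a_i=z_{k+1-i}$. In both cases (1) holds. $\square$

Returning to the theorem, let $x_0=0$ and $x_j=R^ju_j$. These points are distinct when $R$ is large. We show that they have the required property for all large $R$. If not, there is a sequence $R\to\infty$, and for each of its terms a choice of numbers $D_{ij}$ as in the statement that cannot be realized. All limits below are along this sequence.

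We look for a realization of the form $X_0=0$, $X_j=R^j\alpha_j$. For $\tau>0$ put
$$Q_\tau(a,b)=\frac{\|b\|_p^p-\|b-\tau a\|_p^p}{p\tau}=\int_0^1\langle a,J_p(b-s\tau a)\rangle\,ds.$$
As $\tau\to0$, this converges to $\langle a,J_pb\rangle$ uniformly on compact sets. The conditions on the distances from $X_j$ to $X_0,\dots,X_{j-1}$ are equivalent to
$$Q_{R^{i-j}}(\alpha_i,\alpha_j)=\frac{D_{0j}-D_{ij}}{pR^{\,i+j(p-1)}}\quad(1\le i<j),\qquad\|\alpha_j\|_p^p=\frac{D_{0j}}{R^{jp}}.\tag{3}$$
Let $y_R\in\mathbb R^j$ be the vector of right-hand sides. Its entries are $Q_{R^{i-j}}(u_i,u_j)+o(1)$ and $\|u_j\|_p^p+o(1)$. By (1), it converges to $y^*=(\langle a_i,J_pa_j\rangle)_{1\le i\le j}$.

We prove by induction on $j$ that for large $R$ the system (3) has a solution $\alpha_j$, with $\alpha_j\to a_j$. Suppose that $\alpha_1,\dots,\alpha_{j-1}$ have been chosen, and substitute $\alpha_j=J_qb$. The left-hand sides of (3) define a continuous map $H_R:\mathbb R^k\to\mathbb R^j$ of the variable $b$. These maps converge uniformly on compact sets to
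$$H(b)=\big(\langle a_1,b\rangle,\dots,\langle a_{j-1},b\rangle,\|b\|_q^q\big).$$
The map $H$ is continuously differentiable. At $b^*=J_pa_j$ its value is $y^*$, and its derivative has the linearly independent rows $a_1,\dots,a_{j-1},qa_j$. So $H$ has a continuous right inverse $g$ on a closed ball $\Omega$ centered at $y^*$, with $g(y^*)=b^*$.

Since $H_R\circ g$ converges to the identity uniformly on $\Omega$, the continuous map
$$y\mapsto y-H_R(g(y))+y_R$$
sends $\Omega$ into a ball of radius $o(1)$ around $y^*$. For large $R$, Brouwer's theorem gives a fixed point $y=y^*+o(1)$. Then $H_R(g(y))=y_R$, so $\alpha_j=J_qg(y)$ solves (3), and it converges to $a_j$.

After $k$ steps we have realized the numbers $D_{ij}$ for all large $R$ in the sequence, a contradiction. $\square$

### 2.2 The lower bound

**Theorem 2.3.** *Fix $1<p<\infty$ with $p\ne2$, and fix $d\ge2$ and $\Delta\ge1$. Let $m$ be sufficiently large and $\epsilon$ sufficiently small in terms of $d$ and $\Delta$. Consider an algorithm that is given $n$ vectors in $l_p^m$. Suppose that it accepts if they embed into $l_p^2$, and rejects if they are $\epsilon$-far from embedding with distortion $\Delta$ into some $d$-dimensional normed space, each with probability at least $2/3$. Then it makes*
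$$\Omega\big(\min\{\sqrt m/\epsilon,\sqrt{n/\epsilon}\}\big)$$
*queries, where the constant depends only on $d$ and $\Delta$. In particular, this bound holds for testing embeddability into $l_p^d$.*

*Proof.* We use the following form of the birthday argument of [KS03]. A *transversal* of disjoint sets $C_0,\dots,C_k$ consists of one vector from each of them.

**Lemma 2.4.** *Let $P$ be a property inherited by subsets, and let $C_0,\dots,C_k$ be disjoint sets of $t$ vectors, none of which has $P$. Let $\epsilon\le1/(2t)$ and $1\le k\le\epsilon n$. Suppose that an algorithm accepts every input whose vectors lie in one transversal, and rejects every input that is $\epsilon$-far from $P$, each with probability at least $2/3$. Then it makes at least $\sqrt{k/6}/(t\epsilon)$ queries.*

*Proof.* Let $c=\lceil\epsilon n/k\rceil\le2\epsilon n/k$, so that $ktc\le n$. The input $S'$ contains $c$ copies of every vector of $C_1,\dots,C_k$. The input $S$ contains $tc$ copies of one uniformly random vector from each of these clusters, chosen independently. Both inputs are padded to length $n$ with copies of a fixed vector of $C_0$, and are randomly permuted.

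The vectors of $S$ lie in one transversal. Removing fewer than $kc$ entries from $S'$ leaves a copy of some whole cluster, so $S'$ is $\epsilon$-far from $P$.

Because of the random permutation, we may assume that an algorithm with $s$ queries reads the first $s$ entries. The sequence of clusters that it visits has the same distribution under both inputs. Given such a sequence in which none of $C_1,\dots,C_k$ occurs twice, the answers also have the same distribution: those outside $C_0$ are independent and uniform in their clusters. So the two acceptance probabilities differ by at most
$$\binom s2k\Big(\frac{tc}n\Big)^2\le\frac{2s^2t^2\epsilon^2}k.$$
This must be at least $1/3$. $\square$

Let $t=\lfloor(2\Delta+1)^d\rfloor+1$. A set of $t$ equidistant points does not embed with distortion $\Delta$ into a $d$-dimensional normed space. Indeed, after scaling, such an embedding would pack $t$ disjoint open balls of radius $1/2$ into a ball of radius $\Delta+1/2$.

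Assume that $m\ge3t$ and $\epsilon\le 1/(2t)$, and let $k=\min\{\lfloor m/(3t)\rfloor,\lfloor\epsilon n\rfloor\}$. By Theorem 2.1, there are $x_0,\dots,x_k\in l_p^2$ and $X_0,\dots,X_k\in l_p^k$ with
$$\|X_i-X_j\|_p^p=\|x_i-x_j\|_p^p-1\qquad(i\ne j).$$
Add $(k+1)t$ new coordinates, with unit vectors $e_{j,l}$, and define
$$C_j=\{X_j+2^{-1/p}e_{j,l}\ :\ l=1,\dots,t\}.$$
The number of coordinates used is at most $3kt\le m$. Each $C_j$ consists of $t$ equidistant points. For $i\ne j$, every vector of $C_i$ is at distance exactly $\|x_i-x_j\|_p$ from every vector of $C_j$. Hence every transversal embeds into $l_p^2$, and Lemma 2.4 gives the theorem. $\square$

**Corollary 2.5.** *Let $1\le p\le\infty$ and $d\ge1$. Embeddability of subsets of $l_p^m$ into $l_p^d$ is testable if and only if $p=2$, or $d=1$ and $1<p<\infty$.*

*Proof.* In the two listed cases, the property says that the vectors lie in an affine subspace of dimension $d$. For $d=1$ this follows from strict convexity. This property is testable by [KS03, Theorem 2.1]. Theorem 2.3 covers the other cases with $1<p<\infty$.

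The cases $p=1,\infty$ are treated in [KS03, Ona08]. They also follow from Lemma 2.4 with $t=3^d+1$. Take $C_j=\{(j,\dots,j)+e_l:l\le t\}\subset l_1^t$, or $C_j=\{(j,e_l):l\le t\}\subset l_\infty^{t+1}$. The points of each cluster are equidistant, and every transversal embeds into the line. $\square$

## 3 A sublinear algorithm

In Euclidean space, an embedding is determined by its values on an affine basis. We find a substitute for this in $l_p^d$: every embedding can be recovered from the distances to a bounded number of points, together with a bounded number of real parameters.

**Theorem 3.1.** *Fix $1<p<\infty$ and $d\ge1$. Embeddability of an $n$-point metric space into $l_p^d$ has a tester with one-sided error that queries $O(\sqrt{(n\log n)/\epsilon})$ points.*

*Proof.* The tester draws a $\rho$-sample, for a rate $\rho$ specified below, and accepts exactly when the sample embeds into $l_p^d$. It never rejects an embeddable input.

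Let $V$ be the set of the $n$ indices. Write $D(u,v)$ for the $p$th power of the input distance, and $K(x,y)=\|x-y\|_p^p$ for $x,y\in\mathbb R^d$. For distinct $a,b\in\mathbb R^d$, we call
$$\operatorname{Bis}(a,b)=\{y\in\mathbb R^d:K(a,y)=K(b,y)\}$$
a *bisector of type* $\operatorname{sgn}(a-b)$, where signs are taken coordinatewise. There are $3^d-1$ types.

**Lemma 3.2.** *A bisector of type $\pi$ does not contain two points $y,y'$ with $\operatorname{sgn}(y-y')=\pi$.*

*Proof.* We have $K(b,y)-K(a,y)=\sum_cg_c(y_c)$, where $g_c(t)=|t-b_c|^p-|t-a_c|^p$. By the strict convexity of $|t|^p$, the function $g_c$ is strictly increasing if $a_c>b_c$, and strictly decreasing if $a_c<b_c$. It is zero if $a_c=b_c$. So the sum is strictly larger at $y$ than at $y'$. $\square$

**Lemma 3.3.** *There is $N=N(p,d)$ with the following property. For every finite nonempty $Y\subset\mathbb R^d$, there are a subset $B\subset Y$ of at most $N$ points and a Boolean combination $Z\supset Y$ of at most $N$ bisectors, such that no two distinct points of $Z$ have the same distances to all points of $B$.*

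*Proof.* For each type $\pi$ we define sets $B_\pi$ and $Z_\pi$. Bisectors have finitely many traces on $Y$, so by the minimax theorem one of the following holds.

(i) There is a distribution on $Y$ under which every bisector of type $\pi$ has probability at most $2/3$. By Facts B and C(1), there is a set $B_\pi\subset Y$ of bounded size that is contained in no bisector of type $\pi$. We put $Z_\pi=\mathbb R^d$.

(ii) There is a finitely supported distribution on bisectors of type $\pi$ that covers each $y\in Y$ with probability at least $2/3$. Apply Facts B and C(1) to the definable family of sets $\{(a,b):y\in\operatorname{Bis}(a,b)\}$, indexed by $y$. Since $2/3-1/7>1/2$, we get a list of boundedly many bisectors of type $\pi$ such that each $y\in Y$ lies in more than half of them. Let $Z_\pi$ be the set of all points that lie in more than half of them, and put $B_\pi=\emptyset$.

Let $B=\bigcup_\pi B_\pi$ and $Z=\bigcap_\pi Z_\pi$. Suppose that distinct $y,y'\in Z$ have the same distances to $B$, and let $\pi=\operatorname{sgn}(y-y')$. In case (i), we get $B_\pi\subset\operatorname{Bis}(y,y')$, contrary to the choice of $B_\pi$. In case (ii), some bisector in the list contains both $y$ and $y'$, contrary to Lemma 3.2. $\square$

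A *template* $\sigma$ consists of *anchors* $v_1,\dots,v_N\in V$ (repetitions are allowed), points $y_1,\dots,y_N\in\mathbb R^d$, and a Boolean combination $Z$ of $N$ bisectors. It defines a partial map $\varphi_\sigma$ from $V$ to $\mathbb R^d$. If there is exactly one $y\in Z$ with $K(y,y_i)=D(v,v_i)$ for all $i$, then $\varphi_\sigma(v)=y$. Otherwise $\varphi_\sigma(v)$ is undefined.

The *conflict graph* $G_\sigma$ has vertex set $V$. It joins $u$ and $v$ if $\varphi_\sigma$ is undefined at one of them, or if $K(\varphi_\sigma(u),\varphi_\sigma(v))\ne D(u,v)$. Thus a vertex at which $\varphi_\sigma$ is undefined is joined to all $n$ vertices, including itself.

**Lemma 3.4.** *There is $C=C(p,d)$ such that the following hold.*

1. *Every independent set of a conflict graph embeds into $l_p^d$.*
2. *Every nonempty $U\subset V$ that embeds into $l_p^d$ is independent in $G_\sigma$, for some template $\sigma$ with anchors in $U$.*
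3. *For fixed anchors, the conflict graphs have at most $t^C$ distinct traces on any $t\ge2$ pairs of vertices.*

*Proof.* For the first part, $\varphi_\sigma$ is an embedding.

For the second, let $\psi$ be an embedding of $U$, and apply Lemma 3.3 to $Y=\psi(U)$ to get $B$ and $Z$. Choose anchors in $U$ whose images $y_i=\psi(v_i)$ include all of $B$. Then $\varphi_\sigma=\psi$ on $U$.

For the third, fix one of the boundedly many Boolean functions that may define $Z$. Whether $u$ and $v$ are joined is then expressed by one first-order formula in the real parameters of $\sigma$ and the $2N+1$ numbers $D(u,v)$, $D(u,v_i)$, $D(v,v_i)$. So Fact B applies. $\square$

Now suppose that the input is $\epsilon$-far from embeddable. By Lemma 3.4, there are at most $n^{N+2C}$ distinct conflict graphs, and their independent sets have size at most $(1-\epsilon)n$. In each of these graphs, a maximal family of disjoint edges and loops therefore has at least $\epsilon n/2$ members. The sample contains each member with probability at least $\rho^2$, independently of the others. By the second part of the lemma, the sample embeds with probability at most
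$$n^{N+2C}\exp(-\rho^2\epsilon n/2).$$
This is at most $1/10$ for a suitable $\rho=O(\sqrt{(\log n)/(\epsilon n)})$. If that value exceeds $1$, we query the entire input. In either case the expected sample size is $O(\sqrt{(n\log n)/\epsilon})$. $\square$

## 4 Tight bounds

The logarithm in Theorem 3.1 comes from a union bound over templates. When $p$ is not an odd integer, two embeddings cannot disagree on a large matching while agreeing on all other distances. This allows us to work with a single template.

### 4.1 Even and non-integer exponents

Let $\nu_p(M)$ be the supremum of all $k$ for which there are signs $s_1,\dots,s_M\in\{\pm1\}$ and points $z_1,\dots,z_k,y_1,\dots,y_k\in\mathbb R^M$ such that the function
$$\Lambda(z,y)=\sum_{c=1}^Ms_c\,|z^{(c)}-y^{(c)}|^p$$
satisfies
$$\Lambda(z_i,y_j)\ne0\iff i=j.\tag{4}$$
Here $y^{(c)}$ is the $c$th coordinate of $y$.

We use this quantity as follows. Given two maps from the same set into $l_p^a$ and $l_p^b$, join two elements if the maps assign them different distances. This *disagreement graph* has no induced matching with more than $\nu_p(a+b)$ edges. To see this, concatenate the two maps, and give the first $a$ coordinates the sign $+1$ and the others the sign $-1$. The endpoints of the edges of an induced matching then satisfy (4).

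**Theorem 4.1.** *Fix $d\ge1$ and $1<p<\infty$, where $p$ is not an odd integer. Embeddability of $n$ vectors in $l_p^m$ into $l_p^d$ has a tester with one-sided error that makes*
$$O\left(\frac{\sqrt{\min\{\nu_p(m+d),\ \epsilon n\}}+\log(1/\epsilon)}{\epsilon}\right)$$
*queries. The quantity $\nu_p(m+d)$ is finite, and it is at most $(p+1)(m+d)$ if $p$ is even. With the minimum replaced by $\epsilon n$, the bound holds for arbitrary $n$-point metric spaces.*

*Proof.* We begin with the assertions about $\nu_p$. For even $p$, the binomial theorem shows that the matrix $(\Lambda(z_i,y_j))$ has rank at most $(p+1)M$. Hence $\nu_p(M)\le(p+1)M$. For non-integer $p$ we replace rank by analytic continuation.

**Lemma 4.2.** *Let $p>1$ be a non-integer. Let $g_1,\dots,g_M$ be analytic functions on a connected analytic manifold, each of which is constant or has no critical point. If $f=\sum_cs_c|g_c|^p$ vanishes on a nonempty open set, then it vanishes identically.*

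*Proof.* First let the manifold be an open interval. Each nonconstant $g_c$ has at most one zero, which is simple, and $f$ is analytic away from these zeros. Near such a zero, say $t=0$, we can write $f(t)=A(t)+|t|^pB(t)$ with $A$ and $B$ analytic.

Suppose that $f$ vanishes on one side of $0$. If $B\not\equiv0$, then $A\not\equiv0$, and comparing their orders of vanishing shows that $p$ is an integer. So $A\equiv B\equiv0$, and $f$ vanishes on both sides. The vanishing of $f$ therefore spreads to the whole interval.

In general, every point has a neighborhood that is an open box in an analytic chart, in which no first partial derivative of a nonconstant $g_c$ has a zero. To get it, choose generic coordinate directions at the point and take a small box. If $f$ vanishes on an open subset of the box, then it vanishes on a sub-box. Applying the one-dimensional case along each axis in turn, we see that it vanishes on the whole box. So the interior of the zero set of $f$ is closed, and connectedness finishes the proof. $\square$

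**Lemma 4.3.** *If $p>1$ is not an integer, then $\nu_p(M)<\infty$.*

*Proof.* Fix the signs. We show that for every definable family $(A_\theta)$ of subsets of $\mathbb R^M$, there is a bound on $k$ over all systems (4) whose points $y_1,\dots,y_k$ lie in a single $A_\theta$. The lemma is the case $A_\theta=\mathbb R^M$. We use induction on the largest dimension $e$ of a member of the family, starting from families of empty sets.

By Fact A, partition $\{(\theta,y):y\in A_\theta\}$ into cells. For each cell and each $c$, consider the set of its points at which the restriction of $y^{(c)}$ to the fiber is critical. This set is definable. Apply Fact A again to refine the partition, so that all these sets are unions of cells. An $e$-dimensional fiber of a new cell is open in the fiber of the old cell that contains it. On such a fiber, each coordinate function is therefore critical everywhere, and so constant, or is critical nowhere.

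Since (4) is inherited by subsystems, it suffices to bound the number of points $y_j$ in one fiber $Y$ of one new cell. If $\dim Y<e$, the induction hypothesis applies.

Otherwise, say that $y_1\in Y$. All other points $y_j$ in $Y$ lie in
$$\{y\in Y:\Lambda(z_1,y)=0\}.$$
This set does not contain $y_1$. By Lemma 4.2 it has empty interior in $Y$, and so it is empty or has dimension less than $e$. As $Y$ ranges over the fibers of the cell, and $z$ ranges over the points for which $\Lambda(z,\cdot)$ is not identically zero on $Y$, these zero sets form a definable family. The induction hypothesis for that family gives the required bound. $\square$

We now describe the tester. Put
$$\nu_0=\nu_p(2d),\qquad\delta=\frac\epsilon{8\nu_0},\qquad L=2\lceil2/\delta\rceil,\qquad h=\lceil\epsilon n/8\rceil,\qquad\nu=\min\{\nu_p(m+d),h\}.$$
For an arbitrary metric space, put $\nu=h$. The sample has two parts.

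- The first consists of $T=O(\log L)$ independent uniformly random tuples from $V^L$.
- The second consists of $\nu_0+1$ independent $\rho$-samples, where $\rho=\min\{1,240(\nu_0+1)\sqrt\nu/h\}$.

The tester accepts exactly when the union of the two parts embeds into $l_p^d$. The expected sample size is within the claimed bound, and embeddable inputs are always accepted.

Suppose that the input is $\epsilon$-far from embeddable. Call a vertex *heavy* for a template $\sigma$ if it has at least $\delta n$ neighbors in $G_\sigma$. Call $\sigma$ *dense* if it has at least $\epsilon n/2$ heavy vertices.

*Case 1: every template is dense.* Say that a tuple *refutes* $\sigma$ if its entries do not form an independent set of $G_\sigma$. The first half of a random tuple contains a heavy vertex with probability at least $1-e^{-2}$. Given this, the second half contains a neighbor of that vertex with probability at least $1-e^{-2}$. So a random tuple refutes any given template with probability more than $1/2$.

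If the first part of the sample embeds, then by Lemma 3.4(2) some template with anchors in this part is refuted by none of the tuples. There are at most $(TL)^N$ choices for the positions of the anchors. Fix one choice, and condition on $N$ of the tuples that include these positions. The anchors are now fixed, and the other $T-N$ tuples are still independent and uniform.

By Lemma 3.4(3), the templates with these anchors have at most $(2TL^2)^C$ patterns of refutation on any $2(T-N)$ tuples. By Fact C(2) and a union bound, the first part embeds with probability at most
$$(TL)^N\cdot2(2TL^2)^C\cdot2^{-(T-N)/4}.$$
This is at most $1/10$ for a suitable $T=O(\log L)$.

*Case 2: some template $\sigma$ is not dense.* Let $W$ be the set of vertices that are not heavy for $\sigma$, so $|W|>(1-\epsilon/2)n$. The map $\varphi_\sigma$ is defined on all of $W$. Let $G$ be the subgraph of $G_\sigma$ induced on $W$. When the input lies in $l_p^m$, this is the disagreement graph of the input and $\varphi_\sigma$.

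We use the $\nu_0+1$ samples of the second part, one at a time, to build an induced matching of $G$. Suppose that $j\le\nu_0$ edges have been found. Delete from $W$ all neighbors of their endpoints, which include the endpoints themselves. At most $2\nu_0\delta n=\epsilon n/4$ vertices are deleted, so more than $(1-3\epsilon/4)n$ remain. Independent sets have at most $(1-\epsilon)n$ vertices, by Lemma 3.4(1). Hence the remaining graph has a matching with $h$ edges.

The subgraph induced on the $2h$ vertices of this matching has no induced matching with more than $\nu$ edges. By Lemma 1.1, the next sample contains one of its edges, except with probability at most $1/(10(\nu_0+1))$. Adding this edge keeps our matching induced.

So with probability at least $9/10$, the sample contains an induced matching of $G$ with $\nu_0+1$ edges. Suppose that the vertices of this matching had an embedding $\psi$ into $l_p^d$. On these vertices, the disagreement graph of $\psi$ and $\varphi_\sigma$ would be exactly the matching. Both maps take values in $l_p^d$, so this contradicts the definition of $\nu_0$. Hence the sample does not embed, and the tester rejects. $\square$

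### 4.2 Odd exponents

For fixed $m$, the bound of Theorem 4.1 does not depend on $n$. This fails for odd $p$. The next theorem extends the case $p=1$, due to [KS03], to the other odd exponents.

**Theorem 4.4.** *Let $p\ge3$ be an odd integer, let $d\ge(p+1)/2$, and let $\epsilon$ be sufficiently small. Testing whether $n$ vectors in $l_p^{d+1}$ embed into $l_p^d$ requires $\Omega(\sqrt{n/\epsilon})$ queries.*

*Proof.* Let $E$ be the plane with the norm given by
$$\|(a,b)\|^p=\sum_{i=1}^{d+1}|a-ib|^p,$$
regarded as a subspace of $l_p^{d+1}$.

The space $E$ does not embed into $l_p^d$. Indeed, an isometric map into a strictly convex space preserves midpoints and is therefore affine. The function $a\mapsto\|(a,1)\|^p$ would then be a sum of $d$ functions of the form $|\alpha a+\beta|^p$, and would be smooth outside $d$ points. Since $p$ is odd, it fails to be smooth at $d+1$ points. By the compactness of closed balls in $l_p^d$, it follows that some finite set $F\subset E$ does not embed into $l_p^d$.

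Gaussian quadrature for the counting measure on $\{1,\dots,d+1\}$ gives nodes $\tau_1,\dots,\tau_d\in[1,d+1]$ and positive weights $\omega_1,\dots,\omega_d$ that integrate exactly all polynomials of degree at most $2d-1$. As $p\le2d-1$, we have
$$\sum_{i=1}^{d+1}(a-ib)^p=\sum_{l=1}^d\omega_l(a-\tau_lb)^p.$$
When $a>(d+1)|b|$, all terms are positive. So the linear map $(a,b)\mapsto(\omega_l^{1/p}(a-\tau_lb))_{l\le d}$ from $E$ to $l_p^d$ preserves the norm on this cone.

Let $C_j=F+(jR,0)$ for $0\le j\le\lfloor\epsilon n\rfloor$. If $R$ is large, then for $i<j$ the difference between a vector of $C_j$ and a vector of $C_i$ lies in the cone. Hence every transversal embeds into $l_p^d$, while no cluster does. Lemma 2.4, with $t=|F|$, completes the proof. $\square$
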